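# The Optimal Order of Invariant Subspace Iterations Based on Shifted Linear Solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the accuracy of every algorithm that computes a $p$-dimensional invariant subspace of a real $n\times n$ matrix from matrix–vector products and shifted linear solves. Transposes, complex shifts, low-rank modifications, memory and randomization are allowed. The bound holds with high probability for a Gaussian perturbation of any given matrix, provided that the target eigenvalues are separated and that $n$ is large compared with $p$, the number of queries and the rank of the modifications. Two consequences are derived. First, consider an iteration that makes, like the Grassmann–Newton method, $p$ solves and boundedly many products per step, a nonreal shift counting twice. For each $q>2$ and all large $n$, it fails to have order $q$ at every invariant subspace of almost every matrix. For symmetric matrices the threshold is 3. Second, for fixed $p$ and a range of budgets and dimensions, the number of digits attainable on a ball of matrices is determined up to a constant factor.

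**Mathematics Subject Classifications (2020):** 65F15, 65Y20, 68Q17, 60B20.

**Key words:** Grassmann manifold, invariant subspace, Newton method, order of convergence, shifted linear system, query complexity, smoothed analysis.

## 1. Introduction

Fast methods for refining an invariant subspace spend most of their effort on shifted linear systems. They differ in the choice of the shifts and right-hand sides, and in the way the solutions are combined. The present paper asks how much can be gained by making these choices in the best possible way.

Let $\mathrm{Grass}(p,n)$ be the manifold of $p$-planes in $\mathbb R^n$. Absil, Mahony and Sepulchre [1] compute invariant subspaces of an arbitrary real matrix $A$ by a Newton method on this manifold. Given an orthonormal basis $Y$ of the current iterate, they solve

$$
(I-YY^T)(A\eta-\eta\,Y^TAY)=-(I-YY^T)AY,\qquad Y^T\eta=0, \tag{1}
$$

and follow the geodesic in the direction $\eta$. They prove local quadratic convergence to nondegenerate solutions, and cubic convergence exactly when the limit is also left-invariant, as it is for symmetric $A$. Related iterations appear in [2, 8, 12]. Absil and Van Dooren [3] obtain cubic convergence for nonsymmetric matrices by using each shift twice, once with $A$ and once with $A^T$.

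Equation (1) amounts to $p$ shifted systems. One may hope to raise the order at the same cost by changing the connection or the update, by keeping old iterates, by adding products with $A^T$, or by letting one solve serve several eigenvalues.

Limits on the order are classical for scalar equations. Brent, Winograd and Wolfe [7] show that an iteration evaluating a function and its first $d$ derivatives at each point has order at most $d+2$, even with memory. Arjevani, Shamir and Shiff [4] prove lower bounds containing a term $\log\log(1/\varepsilon)$ for second-order convex optimization. These results concern general smooth functions, whereas the unknown here is a matrix that can be probed with arbitrary vectors.

For matrices, lower bounds have been developed for algorithms restricted to products; see Simchowitz, El Alaoui and Recht [18], Braverman et al. [6], and the recent papers [9, 11]. They do not cover solves with adaptive shifts, which are the source of superlinear convergence. We know of no published bound on the order attainable for invariant subspaces with such solves.

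In the present paper, a run that uses each shift $\sigma$ in $m_\sigma$ solves is given the *weight*

$$
W=\prod_\sigma(1+\tau m_\sigma),
$$

where $\tau=1$ for general matrices and $\tau=2$ for symmetric matrices. A nonreal shift is counted together with its conjugate. We show that $T$ queries yield at most about $TW^{1/p}$ correct digits, up to a logarithmic factor (Theorem 4.1). This holds with high probability for a Gaussian perturbation of *any* matrix, when the target eigenvalues are separated and the dimension is large enough.

Since the center and the size of the perturbation are arbitrary, the bound has a consequence for individual matrices. An iteration with the cost of (1) cannot have a given order $q>2$ outside a null set of matrices, once $n$ is large (Theorem 5.2). The exceptional nature of cubic convergence found in [1] is thus shared by all such methods. More generally, the best generic order with $p$ shifts per step, each used $m$ times, is $1+\tau m$. On a ball of matrices we also remove the logarithmic factor and show that $TW^{1/p}$ is the right order of magnitude (Theorem 5.3).

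The proof uses the idea, found in [6, 18], that the unexplored part of a random matrix remains random. A solve disturbs this picture, because the direction it explores depends on the matrix. We show that the disturbance is exactly a determinant factor in the density, as in the Kac–Rice formula [5]. Inverse estimates in the spirit of Sankar, Spielman and Teng [17] survive this factor.

Section 2 describes the model, and Section 3 determines what an algorithm knows after a number of queries. The lower bound is proved in Section 4 and applied in Section 5.

## 2. The Computational Model

Let $\mathcal M$ be either $\mathbb R^{n\times n}$ (the *general case*, $\tau=1$) or the space of real symmetric matrices (the *symmetric case*, $\tau=2$), with the Frobenius inner product. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $s_1\ge\dots\ge s_n$ for singular values.

For a real subspace $K$, let $K_{\mathbb C}$ be its complexification and $\Pi_K^\perp$ the orthogonal projector onto $K^\perp$. Put $\operatorname{dist}(x,K)=\|\Pi_K^\perp x\|$ for $x\in\mathbb C^n$. The distance between two $p$-planes is the Euclidean norm of their vector of principal angles. Thus

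$$
\operatorname{dist}(x,\mathcal Y)\le\operatorname{dist}(\mathcal V,\mathcal Y)\quad\text{for every unit }x\in\mathcal V_{\mathbb C}. \tag{2}
$$

**DEFINITION 2.1** (Queries). An *algorithm with rank bound $h$* accesses $A\in\mathcal M$ only through the following queries.

1. *Product.* It chooses $b\in\mathbb R^n$ and receives $Ab$.
2. *Solve.* It chooses a shift $\sigma\in\mathbb C$, a vector $b\in\mathbb K^n$ and a matrix $H\in\mathbb K^{n\times n}$ of rank at most $h$, where $\mathbb K=\mathbb R$ if $\sigma$ is real and $\mathbb K=\mathbb C$ otherwise. It receives
$$z=(A-\sigma I+H)^{-1}b,$$
or only the message that the matrix is singular.

Either query may be made with $A^T$ in place of $A$. The queries and the output are arbitrary Borel functions of the earlier answers and of an independent random seed. The list of queries and answers is the *transcript*.

**DEFINITION 2.2** (Weight). For $\sigma\in\mathbb C$, let $m_\sigma$ be the number of solves in a run whose shift is $\sigma$ or $\bar\sigma$. The *solve count* and the *weight* of the run are

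$$
S=\sum_{\sigma\in\mathbb C}m_\sigma,\qquad W=\prod_{\sigma\in\mathbb C}(1+\tau m_\sigma).
$$

A nonreal solve returns two real vectors and is counted twice. The weight is submultiplicative under concatenation of runs, so $W\le(1+\tau)^S$.

The model contains rational Krylov methods [16]. The matrix $H$ makes room for projected systems, such as those of Jacobi–Davidson [19] and Equation (1). To see the latter, compute $AY$ and $A^TY$, and put $Y^TAY$ in real block triangular form. Then (1) splits into successive systems

$$
(I-YY^T)(A-\theta I)z=c,\qquad Y^Tz=0,
$$

with $Y^Tc=0$. There is one system for each real eigenvalue $\theta$ of $Y^TAY$ and one for each conjugate pair, with multiplicity. Each is a solve with $H=YY^T(I-A+\theta I)$. Hence a Newton step uses at most $3p$ queries, with $h=p$, $S=p$ and $W\le(1+\tau)^p$.

**DEFINITION 2.3** (Separation). Let $0<g\le1$. An invariant subspace $\mathcal V\in\mathrm{Grass}(p,n)$ of $A$ is *$g$-separated* if the eigenvalues $\lambda_1,\dots,\lambda_p$ of $A|_{\mathcal V}$ satisfy

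$$
|\lambda_i-\lambda_j|\ge g\quad(i\ne j),\qquad s_{n-1}(A-\lambda_iI)\ge g .
$$

If $A$ has simple eigenvalues, each of its invariant subspaces is $g$-separated for some $g$.

## 3. The Information Contained in a Transcript

Fix $A_0\in\mathcal M$ and $\gamma,\delta\in(0,1)$, and let

$$
A=A_0+\gamma G,\qquad \Lambda=\frac{n^6}{\gamma\delta}, \tag{3}
$$

where $G$ is a standard Gaussian vector of $\mathcal M$. Let $f_0$ be the density of $A$. In this section we consider a deterministic algorithm after $t$ queries, with $n\ge\max(30,\,4t+2h+2)$. The algorithm may depend on $A_0$ and $\gamma$. An object is called *known* if it is a Borel function of the transcript.

### 3.1. EXPLORED SUBSPACES

We define real subspaces $R$ and $L$, both initially zero. A product with $A$ adds $b$ to $R$. A nonsingular solve with $A$ adds $\operatorname{Re}z$ and $\operatorname{Im}z$ to $R$. Queries with $A^T$ enlarge $L$ in the same way. In the symmetric case every vector is added to both spaces, so $L=R$. In both cases $\dim(R+L)\le2t$.

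Since $A$ is real and a solve gives $Az=b+\sigma z-Hz$, the restrictions $A|_R$ and $A^T|_L$ are known. So is the affine space

$$
\mathcal A=A+\mathcal X,\qquad \mathcal X=\{X\in\mathcal M: XR=0,\ X^TL=0\}.
$$

Every statement below has a transposed version, in which $R$ and $L$ are exchanged.

### 3.2. CONDITIONAL LAW

**THEOREM 3.1** (Conditional law). *Given the transcript, $A$ has a density on $\mathcal A$ proportional to $f_0|P|$. Here $P$ is a real polynomial which is a product of at most $2t$ factors $\det(A+B_j)$, with known complex matrices $B_j$.*

In other words, each shifted system solved so far repels $A$ from the matrices that make the system singular, and has no other effect on the unexplored part.

*Proof.* We use induction on $t$, starting from $P=1$. Condition on the transcript, and mark with a prime the objects obtained after one more query. By transposition we may assume that this query uses $A$. A product reveals an affine function of $A$, so it restricts the density to $\mathcal A'$.

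Consider a solve, and put $M=A-\sigma I+H$ and $\nu=\dim_{\mathbb R}\mathbb K$. If $\det M$ vanishes identically on $\mathcal A$, the answer is known in advance and nothing changes. Otherwise $M$ is invertible almost surely. The restriction of $M$ to $R_{\mathbb K}$ is known. If $b\in MR_{\mathbb K}$, the answer is again known in advance and lies in $R_{\mathbb K}$. We may therefore assume that $z\notin R_{\mathbb K}$ whenever $M$ is invertible. The map $\Phi:A\mapsto z$ on $\mathcal A$ has derivative

$$
D\Phi(A)[X]=-M^{-1}Xz,\qquad X\in\mathcal X. \tag{4}
$$

We first show that $\dim R'=\dim R+\nu$ almost surely. This is clear for $\nu=1$. For $\nu=2$, dependence of $\operatorname{Re}z$ and $\operatorname{Im}z$ modulo $R$ is an algebraic condition on $A$. It holds either on a null set or wherever $M$ is invertible. Suppose the latter.

At one such matrix write $z\equiv\zeta y$ modulo $R_{\mathbb C}$, with $\zeta\neq0$ and $y$ a real unit vector in $R^\perp$. For each $x\in L^\perp$ there is $X\in\mathcal X$ with $Xy=x$. Take $xy^T$ in the general case and $xy^T+yx^T-(x^Ty)yy^T$ in the symmetric case. By (4),

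$$
\Phi(A+sX)/\zeta\equiv y-sM^{-1}x+O(s^2)\pmod{R_{\mathbb C}} .
$$

The real and imaginary parts remain dependent, so $\operatorname{Im}(M^{-1})x\in R+\mathbb Ry$. Hence $\operatorname{Im}(M^{-1})$ has rank at most $\dim L+\dim R+1\le4t+1$. But

$$
\operatorname{Im}(M^{-1})=-M^{-1}\bigl(\operatorname{Im}H-(\operatorname{Im}\sigma)I\bigr)\bar M^{-1}
$$

has rank at least $n-2h$, a contradiction.

Let $\Omega\subset\mathcal A$ be the open set of full measure where $M$ is invertible and $\dim R'=\dim R+\nu$. There the kernel of (4) is $\mathcal X'$, so $\Phi$ has constant rank. Its fiber through $A$ is $\mathcal A'\cap\{\det M\ne0\}$.

Write $J$ for the product of the nonzero singular values of a real linear map. Regard $\mathbb K^n$ as a real Euclidean space, and let $\mathcal E=\{Xz:X\in\mathcal X\}$. Jacobi's identity for complementary minors, applied to $MM^*$, gives

$$
J(D\Phi)=J(X\mapsto Xz)\,J(M^{-1}|_{\mathcal E})
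=\frac{J(X\mapsto Xz)\,J(M^*|_{\mathcal E^\perp})}{|\det M|^{\nu}} . \tag{5}
$$

We claim that the numerator is constant on each fiber. Its first factor and the space $\mathcal E$ depend only on $z$. For the second factor, take $x\perp L'$ and $y\in R'\cap R^\perp$. The matrix $X=xy^T$, or $X=xy^T+yx^T$ in the symmetric case, belongs to $\mathcal X$ and satisfies $Xz=(y^Tz)x$. As $y$ varies, $y^Tz$ takes every value in $\mathbb K$. Therefore $\mathcal E^\perp\subset L'_{\mathbb K}$. On this space $M^*=A^T-\bar\sigma I+H^*$ is the same for all matrices of $\mathcal A'$, which proves the claim.

By the coarea formula [13, 3.2.22], the conditional density on a fiber of a map of constant rank is proportional to the original density divided by $J(D\Phi)$. By (5) it is proportional to $f_0|P|\,|\det M|^\nu$. We take $P'=P\det M$ if $\nu=1$, and $P'=P\det M\det\bar M$ if $\nu=2$. □

### 3.3. LOGARITHMIC DERIVATIVES

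**PROPOSITION 3.2.** *Let $X\in\mathcal X$ be known, of rank at most two and of Frobenius norm one. Let $Q$ be a known complex polynomial on $\mathcal A$, of degree at most two on each line parallel to $X$. Outside an event of probability at most $\delta/n^3$,*

$$
|DQ(A)[X]|\le\frac{\Lambda}{3n}\,|Q(A)| . \tag{6}
$$

*Proof.* The orthonormal Hermite functions $\phi_j$ satisfy $|\phi_j|\le\pi^{-1/4}<1$ [14]. If $f$ is $e^{-s^2/2}$ times a polynomial of degree at most $N$, then $f=\sum_{j\le N}\langle f,\phi_j\rangle\phi_j$. Hence $\|f\|_\infty\le(N+1)\|f\|_1$.

Condition on the transcript and on the line through $A$ parallel to $X$, parametrized by arc length $s$. Each factor of $P$ has degree at most two on this line, so $P$ has degree at most $4t$. By Theorem 3.1, the density of $s$ is at most $(4t+1)/\gamma\le n/\gamma$.

If $Q$ is constant on the line, (6) holds. Otherwise $Q'/Q=\sum_j(s-\zeta_j)^{-1}$, with at most two roots $\zeta_j$. Then (6) can fail only within distance $6n/\Lambda$ of a root. These values of $s$ have total length at most $24n/\Lambda$, and probability at most $24n^2/(\gamma\Lambda)\le\delta/n^3$. □

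### 3.4. EIGENVECTORS

**PROPOSITION 3.3** (Guessing an eigenvector). *Let $K$ be a known real subspace with $2\dim K+4t\le n$. Outside an event of probability at most $\delta/n$, the following holds. If $\|A\|\le1$, every unit eigenvector $r\in\mathbb C^n$ of $A$ satisfies*

$$
\operatorname{dist}(r,R)\le\Lambda\operatorname{dist}(r,K). \tag{7}
$$

Thus no small subspace that the algorithm can name is much better than the one it has explored.

*Proof.* Let $U=[u_1,\dots,u_d]$ be an orthonormal basis of $(K+R)\cap R^\perp$, so $d\le\dim K$. If $d=0$ there is nothing to prove. The dimension assumption provides a known orthonormal family $V=[v_1,\dots,v_d]$ orthogonal to $K+R+AR+L$. Put $B=V^TAU$.

Let $X_{ij}=v_iu_j^T$ in the general case and $X_{ij}=(v_iu_j^T+u_jv_i^T)/\sqrt2$ in the symmetric case. These matrices belong to $\mathcal X$. Moving $A$ along $X_{ij}$ changes only the entry $B_{ij}$, at speed $\tau^{-1/2}$. In particular $B$ is almost surely invertible. Apply Proposition 3.2 to $Q=\det B$ and to every $X_{ij}$. Outside an event of probability at most $\delta/n$, the entries of $B^{-1}$ are at most $\sqrt2\Lambda/(3n)$ in modulus. Since $d\le n/2$, this gives $\|B^{-1}\|\le\Lambda/3$.

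Write $r=w+Uc+e$, with $w\in R_{\mathbb C}$ and $e\perp K+R$. Then $\|e\|\le\operatorname{dist}(r,K)$. If $Ar=\lambda r$, we have

$$
0=V^T(A-\lambda I)r=Bc+V^T(A-\lambda I)e . \tag{8}
$$

Hence $\|c\|\le(2\Lambda/3)\|e\|$, and $\operatorname{dist}(r,R)\le\|c\|+\|e\|\le\Lambda\|e\|$. □

### 3.5. EIGENVALUES

**PROPOSITION 3.4** (Guessing an eigenvalue). *Let $\sigma\in\mathbb C$ be known. Outside an event of probability at most $\delta/n$, the following holds. If $Ar=\lambda r$ and $A^T\ell=\lambda\ell$ with unit vectors $r,\ell$, and if $s_{n-1}(A-\lambda I)\ge g$ with $0<g\le1$, then*

$$
|\sigma-\lambda|\ge\frac g\Lambda\operatorname{dist}(r,R)\operatorname{dist}(\ell,L). \tag{9}
$$

The product of the two distances is the familiar accuracy of a two-sided Rayleigh quotient. The proposition says that no other choice of shift is much more accurate.

*Proof.* Put $M=A-\sigma I$ and $Q=\det M$, so that $DQ[X]=\operatorname{trace}(\operatorname{adj}(M)X)$. The space $\mathcal X$ has a known orthonormal basis of at most $n^2$ matrices of rank at most two. The transpose of $\Pi_R^\perp\operatorname{adj}(M)\Pi_L^\perp$ lies in the complexification of $\mathcal X$, and its coordinates in this basis are the numbers $DQ[X]$. Proposition 3.2 therefore gives, outside an event of probability at most $\delta/n$,

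$$
\|\Pi_R^\perp\operatorname{adj}(M)\Pi_L^\perp\|\le(\Lambda/3)\,|\det M| . \tag{10}
$$

Let $\Delta=|\sigma-\lambda|$. If $\Delta>g/2$, then (9) is immediate. Otherwise take a singular value decomposition $M=\sum_js_ju_jv_j^*$, for which $s_n\le\Delta$ and $s_{n-1}\ge g/2$. Up to a factor of modulus one,

$$
\frac{\operatorname{adj}M}{s_1\cdots s_{n-1}}=v_nu_n^*+\sum_{j<n}\frac{s_n}{s_j}v_ju_j^* .
$$

So (10) yields $\operatorname{dist}(v_n,R)\operatorname{dist}(u_n,L)\le(\Lambda/3+2/g)\Delta$.

Since $\|Mr\|=\|M^*\bar\ell\|=\Delta$, the vectors $r$ and $\bar\ell$ lie within $2\Delta/g$ of the lines $\mathbb Cv_n$ and $\mathbb Cu_n$, respectively. All the distances involved are at most one, and $L$ is real. Hence

$$
\operatorname{dist}(r,R)\operatorname{dist}(\ell,L)\le(\Lambda/3+6/g)\Delta\le\Lambda\Delta/g .\qquad\square
$$

## 4. The Lower Bound

**THEOREM 4.1** (Accuracy bound). *Let $A=A_0+\gamma G$ be as in (3). Consider an algorithm with rank bound $h$ that makes at most $T$ queries and returns $\mathcal Y\in\mathrm{Grass}(p,n)$, where $n\ge30(T+h+p)$. With probability at least $1-\delta$, the following holds. If $\|A\|\le1$, then for every $g$ and every $g$-separated invariant subspace $\mathcal V\in\mathrm{Grass}(p,n)$ of $A$,*

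$$
\log\frac1{\operatorname{dist}(\mathcal Y,\mathcal V)}\le(4T+1)\,W^{1/p}\,\log\frac{5n^6}{\gamma\delta g}, \tag{11}
$$

*where $W$ is the weight of the run.*

Apart from a fixed allowance per query, a solve gains only as many digits as its shift has in common with an eigenvalue. By (9), that number is limited by the digits already obtained. The exponent $1/p$ appears because a shift is close to at most one target eigenvalue.

*Proof.* By conditioning on the seed, we may assume that the algorithm is deterministic. Adding zero products, we may assume that it makes exactly $T$ queries. We shall use Propositions 3.3 and 3.4 at most four times per query and once for the output. Since $4T+1\le n$, all their conclusions hold with probability at least $1-\delta$. The exceptional events do not depend on $g$ or $\mathcal V$. For use in Appendix A, we write $\Lambda_1$ for the constant in (7). Here $\Lambda_1=\Lambda$.

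Let $\lambda$ be an eigenvalue of $A|_{\mathcal V}$, with unit right and left eigenvectors $r$ and $\ell$. If $R_t,L_t$ are the explored subspaces after $t$ queries, set

$$
E_t=-\log\bigl(\operatorname{dist}(r,R_t)\operatorname{dist}(\ell,L_t)\bigr),\qquad
\psi(\sigma)=\max\Bigl(0,\log\frac g{2|\sigma-\lambda|}\Bigr).
$$

Then $E_0=0$.

*One query.* Suppose that query $t+1$ uses $A$, and write $R=R_t$, $R'=R_{t+1}$. For a product, $R'$ is known in advance, so (7) gives $\operatorname{dist}(r,R)\le\Lambda_1\operatorname{dist}(r,R')$. A singular solve leaves $R$ unchanged.

For a nonsingular solve, let $K$ be the smallest real subspace whose complexification contains $R$, $AR$, $b$ and the range of $H$. It is known before the answer, and $\dim K\le4t+2h+2$. Moreover $(A-\sigma I)z=b-Hz\in K_{\mathbb C}$. Since $|\lambda|\le1$,

$$
\chi(\sigma):=\frac{1+|\sigma|}{|\sigma-\lambda|}\le1+\frac2{|\sigma-\lambda|}\le\frac5g\,e^{\psi(\sigma)} . \tag{12}
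$$

If $\sigma$ is real, then $(A-\sigma I)R'\subset K$. Apply $A-\sigma I$ to the difference between $r$ and its projection on $R'_{\mathbb C}$. This gives $\operatorname{dist}(r,K)\le\chi(\sigma)\operatorname{dist}(r,R')$, and by (7),

$$
\operatorname{dist}(r,R)\le\Lambda_1\chi(\sigma)\operatorname{dist}(r,R'). \tag{13}
$$

If $\sigma$ is not real, then $(A-\sigma I)(A-\bar\sigma I)R'\subset K+AK$. In the same way,

$$
\operatorname{dist}(r,K+AK)\le\chi(\sigma)\chi(\bar\sigma)\operatorname{dist}(r,R').
$$

Consider the auxiliary algorithm that makes the same first $t$ queries and then multiplies $A$ by a basis of $K\cap R^\perp$. With zero products added, it makes $3t+2h+2$ queries. Its right explored subspace is $K$, and it knows $K+AK$. Proposition 3.3 applies to it, because

$$
2(8t+4h+4)+4(3t+2h+2)\le n .
$$

Thus $\operatorname{dist}(r,K)\le\Lambda_1\operatorname{dist}(r,K+AK)$. Together with (7) for the original algorithm, this gives

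$$
\operatorname{dist}(r,R)\le\Lambda_1^2\chi(\sigma)\chi(\bar\sigma)\operatorname{dist}(r,R'). \tag{14}
$$

Queries with $A^T$ are treated by transposition. In the general case a query changes only one of the two distances in $E_t$. In the symmetric case the two distances are equal. With $\beta=\log(5\Lambda_1/g)$, we conclude from (12)–(14) that

$$
E_{t+1}\le E_t+4\beta+\tau\sum_{\zeta\in\{\sigma,\bar\sigma\}}\psi(\zeta). \tag{15}
$$

The sum has one term for a real shift and is empty for a product. Proposition 3.4, applied to $\sigma$ and $\bar\sigma$, gives

$$
\psi(\zeta)\le E_t+\log\Lambda,\qquad\zeta\in\{\sigma,\bar\sigma\}. \tag{16}
$$

By induction, all these quantities are finite.

*One eigenvalue.* List the distinct shifts and their conjugates as $\sigma_1,\dots,\sigma_F$, in order of first use. Define

$$
\Gamma_j=4T\beta+\log\Lambda+\tau\sum_{i\le j}m_{\sigma_i}\psi(\sigma_i),\qquad 0\le j\le F.
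$$

Just before the first use of $\sigma_j$, only earlier members of the list have been used. At that time $E_t+\log\Lambda\le\Gamma_{j-1}$ by (15). So $\psi(\sigma_j)\le\Gamma_{j-1}$ by (16), and

$$
\Gamma_j\le(1+\tau m_{\sigma_j})\Gamma_{j-1}.
$$

Also $\Gamma_j=\Gamma_{j-1}$ if $|\sigma_j-\lambda|\ge g/2$. Consequently

$$
E_T+\log\Lambda\le\Gamma_F\le\Gamma_0W_\lambda,\qquad W_\lambda:=\prod_{|\sigma-\lambda|<g/2}(1+\tau m_\sigma).
$$

*All eigenvalues.* The open discs of radius $g/2$ around $\lambda_1,\dots,\lambda_p$ are disjoint. Hence $\prod_iW_{\lambda_i}\le W$, and we can choose $\lambda$ with $W_\lambda\le W^{1/p}$. By (2) and Proposition 3.3 with $K=\mathcal Y$,

$$
\operatorname{dist}(\mathcal Y,\mathcal V)\ge\operatorname{dist}(r,\mathcal Y)\ge\Lambda^{-1}\operatorname{dist}(r,R_T)\ge\Lambda^{-1}e^{-E_T}.
$$

Therefore

$$
\log\frac1{\operatorname{dist}(\mathcal Y,\mathcal V)}\le\Bigl(4T\log\frac{5\Lambda_1}g+\log\Lambda\Bigr)W^{1/p}, \tag{17}
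$$

which implies (11). □

## 5. Applications of the Lower Bound

We first recall an iteration whose order equals the $p$th root of its weight per step. We then compare it with all other methods.

### 5.1. AN ITERATION OF ORDER $1+\tau m$

The following is inverse iteration with Ritz shifts, and is not new. For $m=1$ it is a form of the Grassmann–Rayleigh quotient iteration [2]. We include the analysis because we need constants independent of $n$ and $m$.

Given an orthonormal basis $Y$ of $\mathcal Y$, compute $AY$ and the Ritz pairs $(\theta_i,y_i)$, with $\|y_i\|=1$. For each $i$, start from $z=y_i$ and repeat $m\geq1$ times

$$
z'=(A-\theta_iI+zz^*)^{-1}z,\qquad z\leftarrow z'/\|z'\| . \tag{18}
$$

Only one member of a conjugate pair is computed. Let $\mathcal Y_+$ be spanned by the real and imaginary parts of the resulting vectors. This step uses at most $p(m+1)$ queries, with $h=1$ and weight at most $(1+\tau m)^p$.

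**PROPOSITION 5.1.** *Let $\mathcal V$ be the invariant subspace of $A$ associated with algebraically simple eigenvalues $\lambda_1,\dots,\lambda_p$, with spectral projectors $P_i$. Let $\kappa$ bound $\|A\|$, the norms $\|P_i\|$, and the norms of the inverses of $(A-\lambda_iI)|_{\ker P_i}$. There is $C_0\geq1$, depending only on $p$ and $\kappa$, such that $e=\operatorname{dist}(\mathcal Y,\mathcal V)<1/C_0$ implies*

$$
\operatorname{dist}(\mathcal Y_+,\mathcal V)\le(C_0e)^{1+\tau m}.
$$

*Proof.* All constants below depend only on $p$ and $\kappa$. There is an orthonormal basis $V$ of $\mathcal V$ with $\|Y-V\|\le e$, so $Y^TAY=V^TAV+O(e)$. Perturbation of simple eigenpairs gives $\theta_i=\lambda_i+O(e)$ and $y_i=r_i+O(e)$, where $r_i$ is a unit eigenvector. In the symmetric case, $\theta_i=y_i^TAy_i=\lambda_i+O(e^2)$.

The matrix $A-\lambda_iI+r_ir_i^*$ has a bounded inverse, as one sees by applying $P_i$ and $I-P_i$ to the corresponding system. So (18) is well defined when $z$ is close to the line $\mathbb Cr_i$. It gives $(A-\theta_iI)z'=\mu z$ for a scalar $\mu$. Applying $P_i$ yields $|\mu|=O(e^\tau)\|z'\|$. Applying $I-P_i$ then yields

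$$
\|(I-P_i)z'\|/\|z'\|=O(e^\tau)\,\|(I-P_i)z\| .
$$

Each solve thus multiplies the error, initially $O(e)$, by $O(e^\tau)$. The basis $r_1,\dots,r_p$ has bounded condition number because the $P_i$ are bounded, and the result follows. □

### 5.2. ORDER OF CONVERGENCE

Consider a deterministic iteration that produces $\mathcal Y_1,\mathcal Y_2,\dots$ from $\mathcal Y_0$, possibly using its entire history. If it has local order $q$ at $\mathcal V$, then for each fixed $k$

$$
\operatorname{dist}(\mathcal Y_k,\mathcal V)=O\bigl(\operatorname{dist}(\mathcal Y_0,\mathcal V)^{cq^k}\bigr)\quad\text{as }\mathcal Y_0\to\mathcal V, \tag{19}
$$

with $c=1$. Smaller values of $c$ accommodate the starting phase of methods with memory.

**THEOREM 5.2** (Order barrier). *Suppose that each step makes at most $T_1$ queries, with rank bound $h$ and weight at most $\omega^p$. Let $q>\omega$ and $c>0$. Choose $k$ with $cq^k>(4kT_1+1)\omega^k$, and let $n\ge30(kT_1+h+p)$. Then, for Lebesgue almost every $A\in\mathcal M$, estimate (19) fails at every $p$-dimensional invariant subspace of $A$.*

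The constant in (19) is allowed to depend on $A$ and $n$.

*Proof.* Rescaling $A$ can be absorbed in the queries without changing the weight, so it suffices to treat $\|A\|<1$. Matrices with a multiple eigenvalue form a null set. The others are covered by countably many balls, on each of which the finitely many $p$-dimensional invariant subspaces depend smoothly on $A$.

Suppose that the conclusion is false. Then there are such a ball, a smooth family $\mathcal V(A)$ on it, and an integer $C$, for which the set $\mathcal G$ of matrices satisfying

$$
\operatorname{dist}(\mathcal Y_k,\mathcal V(A))\le C\operatorname{dist}(\mathcal Y_0,\mathcal V(A))^{cq^k}
\quad\text{whenever }\operatorname{dist}(\mathcal Y_0,\mathcal V(A))<1/C
$$

has positive outer measure. By the Lebesgue density theorem, $\mathcal G$ has a point $A_0$ of outer density one. Run $k$ steps from $\mathcal Y_0=\mathcal V(A_0)$ on $A=A_0+\gamma G$. The total weight is at most $\omega^{kp}$.

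Fix a bounded ball centered at zero that contains $G$ with probability $3/4$. Apply Theorem 4.1 with $\delta=1/2$. Its conclusion holds on a measurable subset of this ball of Gaussian measure at least $1/4$. The Lebesgue measure of that subset is therefore bounded below independently of $\gamma$. By the choice of $A_0$, for every small $\gamma$ it contains some $G$ with $A_0+\gamma G\in\mathcal G$.

For this matrix $\operatorname{dist}(\mathcal Y_0,\mathcal V(A))=O(\gamma)$, and $\mathcal V(A)$ is $g$-separated with $g$ independent of $\gamma$. Hence

$$
c_1\gamma^{(4kT_1+1)\omega^k}\le\operatorname{dist}(\mathcal Y_k,\mathcal V(A))\le c_2\gamma^{cq^k},
$$

with positive constants independent of $\gamma$. This is impossible as $\gamma\to0$. □

Taking $\omega=1+\tau$ covers every iteration with solve count $p$ and boundedly many products per step. In the sense of the theorem, the orders 2 and 3 of the Grassmann–Newton method are therefore optimal for general and symmetric matrices, respectively. Taking $\omega=1+\tau m$ shows that the order in Proposition 5.1 is optimal for $p$ shifts used $m$ times each.

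Both qualifications in the theorem are needed. Newton's method is cubic on the null set of matrices identified in [1], and a method allowed $n$ products can read $A$ completely.

### 5.3. ATTAINABLE ACCURACY

Fix $p$ and $0<\rho\le1/(8p)$, and let

$$
A_0=\frac1{2p}\operatorname{diag}(1,2,\dots,p,0,\dots,0),\qquad
\mathcal B=\{A\in\mathcal M:\|A-A_0\|\le\rho\}.
$$

By the Bauer–Fike theorem and continuity, each $A\in\mathcal B$ has exactly one eigenvalue within $\rho$ of each nonzero eigenvalue of $A_0$. Let $\mathcal V(A)$ be the associated invariant subspace. The gaps and singular values in Definition 2.3 are at least $1/(2p)-2\rho$, so $\mathcal V(A)$ is $1/(4p)$-separated.

Consider randomized algorithms with rank bound $h\geq1$ whose runs have at most $T$ queries and weight at most $W$. Let $\varepsilon(T,W)$ be the infimum of the errors $\operatorname{dist}(\mathcal Y,\mathcal V(A))$ that such an algorithm can guarantee with probability at least $1/2$ for every $A\in\mathcal B$.

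**THEOREM 5.3** (Attainable accuracy). *If $n\ge20000\,(T+h+p)^2$, then*

$$
\log_2\frac1{\varepsilon(T,W)}\le C\,(T+\log n)\,W^{1/p}, \tag{20}
$$

*where $C$ depends only on $p$ and $\rho$. Conversely, let $\rho$ be small enough in terms of $p$. If $W=(1+\tau m)^{kp}$ and $T\ge2kp(m+1)$ for positive integers $k,m$, then*

$$
\log_2\frac1{\varepsilon(T,W)}\ge\frac T{2p}\,W^{1/p}. \tag{21}
$$

When both parts apply and $\log n=O(T)$, the number of attainable digits is thus $TW^{1/p}$ up to a constant factor.

*Proof.* For (20), take $\gamma=\rho/(4\sqrt n)$ and $\delta=1/4$. A square matrix with independent standard Gaussian entries has norm at most $4\sqrt n$ with probability at least $1-e^{-2n}$ [10, Theorem II.13]. In the symmetric case, $G$ is the symmetric part of such a matrix. So $A_0+\gamma G\in\mathcal B$ with probability at least $7/8$. With probability at least $7/16$, this matrix lies in $\mathcal B$ and the algorithm meets its guarantee.

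By Appendix A, (17) holds with probability at least $3/4$, with $\Lambda_1=1+24/\rho$. The two events intersect. Since $g=1/(4p)$ and $\Lambda=16n^{13/2}/\rho$, we obtain (20).

For (21), the constants below depend only on $p$. Integrate the resolvent over circles of radius $1/(4p)$ around the nonzero eigenvalues of $A_0$. This shows that $\kappa=O(1)$ in Proposition 5.1, and that the spectral projector $P_{\mathcal V}$ of $\mathcal V(A)$ is within $O(\rho)$ of that of $\mathcal V(A_0)$. Thus $\|A(I-P_{\mathcal V})\|=O(\rho)$, while $A|_{\mathcal V(A)}$ has a bounded inverse.

Hence $j=\lfloor T/(2p)\rfloor$ steps of subspace iteration from $\mathcal V(A_0)$ give an error $e\le(O(\rho))^{j+1}$. For small $\rho$ we have $C_0^2e\le2^{-j-1}$. Each step of Section 5.1 replaces $C_0^2e$ by at most $(C_0^2e)^{1+\tau m}$. After $k$ such steps the error is at most $2^{-(j+1)W^{1/p}}$. The number of queries is at most $pj+kp(m+1)\le T$. □

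As an illustration, fix $p$ and a small $\rho$. Suppose that an algorithm reaches accuracy $\varepsilon$ on $\mathcal B$ in every dimension, with $T$ and $h$ independent of $n$ and at most $(\log(1/\varepsilon))^{o(1)}$. Use (20) in the smallest admissible dimension, with $W\le(1+\tau)^S$. The worst-case solve count must satisfy

$$
S\ge(1-o(1))\,p\,\log_{1+\tau}\log(1/\varepsilon)\qquad(\varepsilon\to0).
$$

By (21) with $m=1$ and $T=4kp$, the leading constant is sharp.

## 6. Conclusion

We have computed the law of a Gaussian matrix conditioned on adaptive products and shifted solves, and derived from it a bound on the accuracy of computed invariant subspaces. In large dimension and for almost every matrix, the optimal order with $p$ shifts per step, each used $m$ times, is $1+m$ in the general case and $1+2m$ in the symmetric case. The Grassmann–Newton method attains these values for $m=1$.

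The results concern exact arithmetic and access through Definition 2.1. They do not apply to methods that inspect all the entries of $A$ or of its factors, and they give no information when the target eigenvalues coalesce.

## Appendix A. A Dimension-Free Form of Proposition 3.3

Put $N=T+h+p$, and assume $n\ge20000N^2$ and $\delta=1/4$. We show that, in every use of Proposition 3.3 in Section 4, the constant in (7) can be replaced by

$$
\Lambda_1=1+\frac6{\gamma\sqrt n}.
$$

In all these uses, including those for the auxiliary algorithms, $t\le3N$ and $\dim K\le8N$.

In the proof of Proposition 3.3, let $V$ now be an orthonormal basis of the whole space $(K+R+AR+L)^\perp$. Then $B=V^TAU$ has $d\le8N$ columns and at least $n-20N$ rows. Condition on the transcript and on the component of $A$ orthogonal to all the matrices $X_{ij}$.

By Theorem 3.1, the law of $B$ has density $|P|/\mathbb E|P|$ with respect to the law of $B_0+\gamma\tau^{-1/2}G'$. Here $B_0$ is fixed, $G'$ has independent standard Gaussian entries, and expectations refer to this Gaussian law. Every linear combination of the $X_{ij}$ has rank at most $2d$. Hence $P$ has total degree at most $4td\le96N^2$ in the entries of $B$.

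We use two published estimates.

1. A real polynomial $P$ of degree at most $D$ in Gaussian variables satisfies $\|P\|_4\le3^{D/2}\|P\|_2$ [15, Chapter 5]. By Hölder's inequality, $\|P\|_2\le3^D\|P\|_1$.
2. A standard Gaussian $a\times d$ matrix, $a\ge d$, has smallest singular value at least $\sqrt a-\sqrt d-x$, except with probability at most $e^{-x^2/2}$ [10, Theorem II.13].

Project $B$ onto the orthogonal complement of the range of $B_0$. Under the Gaussian law, this leaves a centered Gaussian matrix with at least $n-28N$ rows. The second estimate, with $x=\sqrt n/4$, gives

$$
s_{\min}(B)\ge\frac{\gamma\sqrt n}{2\sqrt2}
$$

outside a set of Gaussian measure at most $e^{-n/32}$. By the Cauchy–Schwarz inequality and the first estimate, the conditional probability of that set is at most

$$
3^{96N^2}e^{-n/64}\le e^{-n/128}\le\frac1{4n}.
$$

Off this set, (8) gives $\|c\|\le6\|e\|/(\gamma\sqrt n)$, which proves (7) with the constant $\Lambda_1$. Since $\Lambda_1\le\Lambda$, the proof of (17) applies unchanged. □
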